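\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[A Short Proof by Averaging]{Robust Fault Estimators for Lipschitz Systems:\\ A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw on ultra-local fault estimators for globally Lipschitz systems. The theorem derives three guarantees from one semi-definite program: Input-to-State Stability (ISS) of the estimation error and, for zero initial error, an $\mathcal L_2$-gain bound for disturbances and an $\mathcal L_2-\mathcal L_\infty$ bound for noise. We bound the Lyapunov derivative by one quadratic form that is convex in the perturbations. The constraints of the program bound this form in three cases: no perturbation, disturbance only, and noise only. The last two cases give the performance bounds, and the average of all three gives ISS with explicit constants. The noise bound $\sqrt{b\sigma}$ printed in the original statement is false in general, where $b$ is a tuning parameter and $\sigma$ is a variable of the program. We prove the bound $|b|\sqrt{\max\{1,\alpha\}\sigma}$, with $\alpha$ the Lipschitz constant, and show that no smaller function of $(\alpha,b,\sigma)$ is valid. It implies the printed bound for exactly those $(\alpha,b)$ for which the latter holds for all systems.
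\end{abstract}

\maketitle

\section{Introduction}

Maintenance decisions depend on the size of a fault, so a fault estimator should come with reliable bounds on its error. Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw \cite{GMMW} propose such an estimator for uncertain systems with globally Lipschitz nonlinearities. They represent the fault by a chain of integrators, an ultra-local model in the sense of \cite{FJ}, and compute an observer for the extended state from Linear Matrix Inequalities (LMIs). Their main result \cite[Thm.~3.1]{GMMW} asserts ISS, disturbance attenuation and noise rejection, and it has since been used for model updating \cite{Update}. This paper is about the proof of that result.

\emph{Existing Literature:} Three lines of work are relevant.

\emph{1)} Ultra-Local Fault Estimators: The proof in \cite{GMMW} extends that of the noise-free version \cite{Conf}; see \cite{Lin} for linear filters. It has one proposition for each guarantee, and each proposition is turned into LMIs by Schur complements. The longest part concerns ISS. It estimates the perturbation terms by matrix norms, splits the decay term with an auxiliary parameter, obtains a threshold function from a quadratic inequality, and then invokes the ISS Lyapunov theorem \cite[Thm.~4.19]{Khalil}. We know of no other proof of the theorem.

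\emph{2)} Observers under Quadratic Constraints: The filter combines an unknown input observer, as in \cite{CS}, with an output injection inside the nonlinearity, as in \cite{AC}. For observers of the latter type, \cite{CC,XAC} obtain a dissipation inequality by evaluating a matrix inequality at a vector of signals. We borrow this standard device. The matrix inequalities in those papers contain a decay rate and all perturbations at once. In \cite[Lem.~1]{CC}, such an inequality is deduced from an unperturbed one by a Schur complement, with constants that are left unspecified.

\emph{3)} Multiobjective Design: The use of one Lyapunov matrix for several performance channels is classical; see \cite{SGC}. So are the integrations that lead from dissipation inequalities to $\mathcal L_2$ and $\mathcal L_2-\mathcal L_\infty$ bounds.

Our observation is that ISS needs no perturbation estimate of its own. The two performance LMIs already control each perturbation separately, and convexity combines them with the stability LMI. We keep the quadratic Lyapunov function of \cite{GMMW} and its estimate of the nonlinearity by Young's inequality. The contributions are the following.

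\begin{enumerate}[label=(\alph*)]
\item \textbf{\emph{Short Proof:}} Under the regularity and global Lipschitz assumptions of \cite{GMMW}, we obtain the three guarantees from one sum of squares, one test vector for each LMI, and one average, followed by integration. The proof uses no ISS Lyapunov theorem, threshold function or norm estimate of the input matrices. It applies to every feasible point of the program and gives an explicit ISS estimate.

\item \textbf{\emph{Best Possible Noise Bound:}} The first two guarantees are proved as stated in \cite{GMMW}. The third cannot be, because its constant $\sqrt{b\sigma}$ is incorrect. For the same program we prove the bound $|b|\sqrt{\kappa\sigma}$, where $\kappa:=\max\{1,\alpha\}$. A family of examples shows that this is the least valid function of $(\alpha,b,\sigma)$, even at optimizers. Hence the printed bound holds for all systems if and only if $0\le b\le1/\kappa$, and in that range it follows from ours.
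\end{enumerate}

Section~\ref{sec:problem} describes the system and the filter. Section~\ref{sec:design}, with Appendices~\ref{ap:1} and~\ref{ap:2}, contains the whole proof. Section~\ref{sec:bench} and Appendix~\ref{ap:3} treat the examples, on which the proof does not depend. Section~\ref{sec:conclusion} concludes. All statements about \cite{GMMW} refer to its arXiv version.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $(v,w)$ for the column obtained by stacking $v$ and $w$. The symbols $\prec$ and $\preceq$ order symmetric matrices, and $*$ marks a block determined by symmetry. The extreme eigenvalues of $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$. Functions of time are measurable, and differential relations hold almost everywhere.

\section{Problem Formulation}\label{sec:problem}

The system studied in \cite{GMMW} is
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
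\dot x&=Ax+B_uu+S_gg(V_gx,u,t)+S_\eta\eta(V_\eta x,u,t)+B_ff(x,u,t)+B_\omega\omega,\\
y&=Cx+D_ff(x,u,t)+D_\nu\nu .
\end{aligned}\right.
\end{equation}
The input $u$, the output $y$ and the function $g$ are known. The fault $f\in\mathbb R^{n_f}$, the disturbance $\omega$ and the noise $\nu$ are not. The uncertainty is written as $\eta=\eta_{l_x}+\delta\eta_{l_x}$, with a known model $\eta_{l_x}$ that may be zero. An integer $r\ge1$ is fixed.

\begin{assum}[\textbf{Regularity}]\label{as:reg}
The signals $x$, $u$ and $\omega$ are bounded on bounded intervals, $\nu$ is $\mathcal C^1$, and $t\mapsto f(x(t),u(t),t)$ is $\mathcal C^r$.
\end{assum}

\subsection{Augmented Dynamics}
Set $x_a:=(x,f,\dot f,\dots,f^{(r-1)})$, $\omega_a:=(\delta\eta_{l_x},\omega,f^{(r)})$ and $g_a:=(g,\eta_{l_x})$. Then
\begin{equation}\label{eq:aug}
\dot x_a=A_ax_a+B_au+S_ag_a(V_ax_a,u,t)+B_{\omega_a}\omega_a,\qquad y=C_ax_a+D_\nu\nu,\qquad f=\bar Cx_a,
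\end{equation}
where
\begin{gather*}
A_a:=\begin{bmatrix}A&B_f&0\\0&0&I_{(r-1)n_f}\\0&0&0\end{bmatrix},\quad
B_{\omega_a}:=\begin{bmatrix}S_\eta&B_\omega&0\\0&0&0\\0&0&I_{n_f}\end{bmatrix},\quad
B_a:=\begin{bmatrix}B_u\\0\end{bmatrix},\\
S_a:=\begin{bmatrix}S_g&S_\eta\\0&0\end{bmatrix},\quad
V_a:=\begin{bmatrix}V_g&0\\V_\eta&0\end{bmatrix},\quad
C_a:=\begin{bmatrix}C&D_f&0\end{bmatrix},\quad
\bar C:=\begin{bmatrix}0&I_{n_f}&0\end{bmatrix}.
\end{gather*}

\begin{assum}[\textbf{Global Lipschitz Condition}]\label{as:lip}
There is a known $\alpha>0$ such that $\|g_a(\chi,u,t)-g_a(\chi',u,t)\|\le\alpha\|\chi-\chi'\|$ for all $\chi,\chi',u,t$.
\end{assum}

\subsection{Fault Estimator}
Given gains $\theta=\{E,K,J\}$, put
\[
M:=I+EC_a,\qquad N:=MA_a-KC_a,\qquad L:=K(I+C_aE)-MA_aE=K-NE .
\]
The filter of \cite{GMMW} is
\begin{equation}\label{eq:filter}
\left\{\begin{aligned}
\dot z&=Nz+Ly+MB_au+MS_ag_a\big(V_a\hat x_a+J(y-C_a\hat x_a),u,t\big),\\
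\hat x_a&=z-Ey,\qquad \hat f=\bar C\hat x_a .
\end{aligned}\right.
\end{equation}

\subsection{Fault Estimator Error Dynamics}
Let $e:=\hat x_a-x_a=z-Mx_a-ED_\nu\nu$ and $e_f:=\hat f-f=\bar Ce$. Write $\nu_a:=(\nu,\dot\nu)$, $\bar\omega_a:=(\omega_a,\nu_a)$ and $T_\nu:=[\,D_\nu\ \ 0\,]$. Since $Nz+Ly=N\hat x_a+Ky$ and $MA_a=N+KC_a$, differentiating $e$ gives
\begin{equation}\label{eq:err}
\dot e=Ne+MS_a\,\delta g_a-MB_{\omega_a}\omega_a+\begin{bmatrix}KD_\nu&-ED_\nu\end{bmatrix}\nu_a,
\end{equation}
where
\begin{equation}\label{eq:dg}
\delta g_a:=g_a\big(V_ax_a+(V_a-JC_a)e+JT_\nu\nu_a,u,t\big)-g_a(V_ax_a,u,t).
\end{equation}
The right-hand side of \eqref{eq:err} is globally Lipschitz in $e$, and its norm is at most a constant times $\|e\|+\|\bar\omega_a\|$. So for locally integrable $\bar\omega_a$, the solution is unique and exists for all future times.

\begin{defn}[\textbf{Stability and Gains}]\label{def}
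The dynamics \eqref{eq:err} is ISS if, for some $\beta\in\mathcal{KL}$ and $\mu\in\mathcal K$, every solution with bounded input satisfies
\[
\|e(t)\|\le\beta(\|e(t_0)\|,t-t_0)+\mu\Big(\sup_{[t_0,t]}\|\bar\omega_a\|\Big),\qquad t\ge t_0 .
\]
The $\mathcal L_2$-gain $J_1(\theta)$ and the $\mathcal L_2-\mathcal L_\infty$ induced norm $J_2(\theta)$ are the least constants such that, for $e(0)=0$, square integrable inputs and all $T\ge0$,
\begin{align*}
\int_0^T\|e_f\|^2dt&\le J_1(\theta)^2\int_0^T\|\omega_a\|^2dt&&\text{if }\nu=0,\\
\|e_f(T)\|^2&\le J_2(\theta)^2\int_0^\infty\|\nu_a\|^2dt&&\text{if }\omega_a=0 .
\end{align*}
\end{defn}

\begin{prob}[\textbf{Certified Fault Reconstruction}]
For the gains $\theta$ computed in \cite{GMMW}, establish \textbf{1)}~ISS of \eqref{eq:err}, \textbf{2)}~a bound on $J_1(\theta)$, and \textbf{3)}~a bound on $J_2(\theta)$.
\end{prob}

\begin{rem}[\textbf{Conventions}]\label{rem:conv}
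Where the displays of \cite{GMMW} differ from its proofs, we follow the proofs. Thus the gains refer to zero initial error. The norm $J_2$ is that of \cite[Def.~3]{GMMW}; in \cite[Eq.~(14)]{GMMW} the two signal norms are interchanged. The Lipschitz inequality is displayed in \cite[Eq.~(6)]{GMMW} for arguments in the range of $V_a$, but it is applied there to \eqref{eq:dg}, so we state it for all arguments. Remark~\ref{rem:forced} shows that the last two conventions cannot be dropped.
\end{rem}

\section{Fault Estimator Guarantees}\label{sec:design}

Fix $a>0$, $b\in\mathbb R$ and $\sigma_{\max}>0$. The program of \cite{GMMW} minimizes $\rho$ over $P\succ0$, $R$, $Q$, $J$, $\rho\ge0$ and $0\le\sigma\le\sigma_{\max}$, subject to
\begin{subequations}\label{eq:sdp}
\begin{align}
\begin{bmatrix}X_{11}&X_{12}\\ *&-I\end{bmatrix}&\prec0,\label{eq:L1}\\
\begin{bmatrix}X_{11}+a\bar C^T\bar C&-(P+RC_a)B_{\omega_a}&X_{12}\\ *&-a\rho I&0\\ *&*&-I\end{bmatrix}&\preceq0,\label{eq:L2}\\
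\begin{bmatrix}X_{11}&H_{12}&0&X_{12}\\ *&-b^2I&T_\nu^TJ^T&0\\ *&*&-I&0\\ *&*&*&-I\end{bmatrix}&\preceq0,\label{eq:L3}\\
\begin{bmatrix}P&\bar C^T\\ *&\sigma I\end{bmatrix}&\succeq0.\label{eq:L4}
\end{align}
\end{subequations}
Here, with $X_{12}$ written as in \cite[App.~A]{GMMW},
\begin{align*}
X_{11}&:=Y+Y^T+\alpha\big(V_a^TV_a-V_a^TJC_a-C_a^TJ^TV_a\big),& Y&:=(P+RC_a)A_a-QC_a,\\
X_{12}&:=\begin{bmatrix}\sqrt{2\alpha}\,(P+RC_a)S_a&\sqrt\alpha\,C_a^TJ^T\end{bmatrix},& H_{12}&:=\begin{bmatrix}QD_\nu&-RD_\nu\end{bmatrix}.
\end{align*}
Throughout this section we fix a feasible point and set
\[
E:=P^{-1}R,\qquad K:=P^{-1}Q,\qquad W(e):=e^TPe,\qquad\kappa:=\max\{1,\alpha\}.
\]

\subsection{One Quadratic Form}
The proof works with the form
\[
\Phi(e,w,v):=e^TX_{11}e+\|X_{12}^Te\|^2-2e^T(P+RC_a)B_{\omega_a}w+2e^TH_{12}v+\alpha\|JT_\nu v\|^2 .
\]
For fixed $e$ it is an affine function of $(w,v)$ plus a squared norm, so it is convex in $(w,v)$.

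\begin{prop}[\textbf{Lyapunov Derivative}]\label{pr:1}
Under Assumptions~\ref{as:reg} and~\ref{as:lip}, $\dot W\le\Phi(e,\omega_a,\nu_a)$ along every solution of \eqref{eq:err}.
\end{prop}
\begin{proof}See Appendix~\ref{ap:1}.\end{proof}

\subsection{Consequences of the LMIs}
Each constraint gives one scalar inequality.

\begin{prop}[\textbf{Scalar Inequalities}]\label{pr:2}
If \eqref{eq:sdp} holds, there is an $\varepsilon>0$ such that, for all $e,w,v$,
\begin{subequations}
\begin{align}
\Phi(e,0,0)&\le-\varepsilon W(e),\label{eq:S1}\\
\Phi(e,w,0)&\le a\rho\|w\|^2-a\|\bar Ce\|^2,\label{eq:S2}\\
\Phi(e,0,v)&\le\kappa b^2\|v\|^2,\label{eq:S3}\\
\|\bar Ce\|^2&\le\sigma W(e).\label{eq:S4}
\end{align}
\end{subequations}
\end{prop}
\begin{proof}See Appendix~\ref{ap:2}.\end{proof}

\subsection{Optimal Fault Estimator}

\begin{thm}[\textbf{Fault Estimator Guarantees}]\label{thm}
Let Assumptions~\ref{as:reg} and~\ref{as:lip} hold. Let $(P,R,Q,J,\rho,\sigma)$ be an optimizer of \eqref{eq:sdp}, or any other feasible point. Then the filter \eqref{eq:filter} with $\theta=\{P^{-1}R,P^{-1}Q,J\}$ has the following properties.
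\begin{enumerate}
\item The error dynamics \eqref{eq:err} is ISS with respect to $\bar\omega_a$. With $\varepsilon$ from \eqref{eq:S1} and $c:=\max\{a\rho,\kappa b^2\}$,
\begin{equation}\label{eq:iss}
\|e(t)\|\le\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}\,\exp\Big(-\frac{\varepsilon(t-t_0)}6\Big)\|e(t_0)\|+3\sqrt{\frac{c}{\varepsilon\lambda_{\min}(P)}}\,\sup_{[t_0,t]}\|\bar\omega_a\| .
\end{equation}
In particular, the origin is globally exponentially stable for $\bar\omega_a=0$, and $e$ is ultimately bounded if $\bar\omega_a$ is uniformly bounded.
\item $J_1(\theta)\le\sqrt\rho$.
\item $J_2(\theta)\le|b|\sqrt{\kappa\sigma}$. In particular, $J_2(\theta)\le\sqrt{b\sigma}$ if $0\le b\le1/\kappa$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) The point $(\omega_a,\nu_a)$ is the average of $(0,0)$, $(3\omega_a,0)$ and $(0,3\nu_a)$. By Proposition~\ref{pr:1}, convexity and \eqref{eq:S1}--\eqref{eq:S3},
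\[
\dot W\le\tfrac13\big[\Phi(e,0,0)+\Phi(e,3\omega_a,0)+\Phi(e,0,3\nu_a)\big]\le-\tfrac\varepsilon3W+3c\|\bar\omega_a\|^2 .
\]
Multiplying by $\exp(\varepsilon t/3)$ and integrating, we get
\[
W(e(t))\le\exp\big(-\tfrac\varepsilon3(t-t_0)\big)W(e(t_0))+\tfrac{9c}\varepsilon\sup_{[t_0,t]}\|\bar\omega_a\|^2,
\]
and \eqref{eq:iss} follows by taking square roots.

(2) For $\nu=0$, Proposition~\ref{pr:1} and \eqref{eq:S2} give $\dot W\le a\rho\|\omega_a\|^2-a\|e_f\|^2$. Integrate over $[0,T]$ and use $W(e(T))\ge0=W(e(0))$.

(3) For $\omega_a=0$, Proposition~\ref{pr:1} and \eqref{eq:S3} give $\dot W\le\kappa b^2\|\nu_a\|^2$. With $e(0)=0$ and \eqref{eq:S4},
\[
\|e_f(T)\|^2\le\sigma W(e(T))\le\kappa b^2\sigma\int_0^T\|\nu_a\|^2dt .
\]
Finally, $\kappa b^2\le b$ when $0\le b\le1/\kappa$.
\end{proof}

\begin{rem}[\textbf{The Printed Constant}]
The bound in \cite{GMMW} is $\sqrt{b\sigma}$, with no restriction on $\alpha$ or $b$. The difference has two causes. First, the computation in \cite[App.~C]{GMMW} ends with $b^2\sigma$ for the squared norm, whereas the statement has $b\sigma$. Second, the factor $\alpha$ in front of $\|JT_\nu\nu_a\|^2$ is lost between two lines of \cite[App.~A]{GMMW}. The second point is harmless for $\alpha\le1$, which includes the robot arm example of that paper.
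\end{rem}

\begin{rem}[\textbf{Removing $\kappa$}]
One may change the program by putting $\sqrt\alpha\,T_\nu^TJ^T$ in place of $T_\nu^TJ^T$ in \eqref{eq:L3}. Evaluating the new LMI at $(e,v,\sqrt\alpha JT_\nu v,X_{12}^Te)$ gives $\Phi(e,0,v)\le b^2\|v\|^2$. For that program, $J_2(\theta)\le|b|\sqrt\sigma$ for every $\alpha$.
\end{rem}

\section{Benchmark Results}\label{sec:bench}

We now show that the change in the third guarantee is necessary. Consider the scalar system
\begin{equation}\label{eq:bench}
\dot x=-kx+\sigma\tau\,g(\tau x),\qquad y=(f-x,\ \nu),\qquad g(\chi)=\alpha\chi,\qquad k:=\tfrac\sigma2(3\alpha\tau^2+a),
\end{equation}
with $r=1$ and given numbers $\sigma>0$ and $\tau\ge0$. For $h,j\in\mathbb R$ with $h^2\le a(b^2-j^2)$, take
\begin{equation}\label{eq:point}
P=\frac1\sigma\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\quad
E=\begin{bmatrix}0&0\\-1&0\end{bmatrix},\quad
K=\begin{bmatrix}0&\sigma h\\k&\sigma h\end{bmatrix},\quad
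J=\begin{bmatrix}-\tau&j\end{bmatrix}.
\end{equation}

\begin{prop}[\textbf{Sharpness}]\label{pr:3}
Let $\alpha>0$, $b\in\mathbb R$ and $0<\sigma\le\sigma_{\max}$. For the system \eqref{eq:bench}, the point $(P,PE,PK,J,0,\sigma)$ is an optimizer of \eqref{eq:sdp}, and
\begin{equation}\label{eq:lower}
J_2(\theta)^2\ge\frac{\sigma(\alpha\tau j+h)^2}{(\alpha\tau^2+a)(1+\lambda)^2},\qquad\lambda:=\tfrac\sigma2(\alpha\tau^2+a).
\end{equation}
For suitable $a,\tau,h,j$, the right-hand side is arbitrarily close to $\kappa b^2\sigma$. Hence no smaller function of $(\alpha,b,\sigma)$ can replace $|b|\sqrt{\kappa\sigma}$ in Theorem~\ref{thm}. For every $b>1/\kappa$, the bound $\sqrt{b\sigma}$ fails for some member of this family.
\end{prop}
\begin{proof}See Appendix~\ref{ap:3}.\end{proof}

For $b<0$ the printed bound is not a real number, so Theorem~\ref{thm} and Proposition~\ref{pr:3} settle all values of $(\alpha,b)$. The table lists two instances with $\sigma=1$ and $a=0.01$. The first shows the effect of the power of $b$, and the second that of the factor $\alpha$.
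\[
\begin{array}{ccccc|ccc}
\alpha&b&\tau&h&j&\sqrt{b\sigma}&\text{lower bound on }J_2&|b|\sqrt{\kappa\sigma}\\ \hline
1&4&0&0.4&0&2&3.98&4\\
4&1&0.1&0&1&1&1.74&2
\end{array}
\]

\begin{rem}[\textbf{Limitations}]
Sharpness is meant in the worst case over systems, values of $a$ and optimizers. The optimizer need not be unique, and \cite{GMMW} does not select one. A particular filter may have a much smaller noise gain. We do not claim that the constants in \eqref{eq:iss} are optimal.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For globally Lipschitz systems, the guarantees of the ultra-local fault estimator follow from three bounds on one quadratic form. Two of them give the performance estimates, and their average with the third gives ISS. The same computation yields the noise bound $|b|\sqrt{\max\{1,\alpha\}\sigma}$. This corrects the printed constant and is the best bound that depends only on $\alpha$, $b$ and $\sigma$.

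\appendix

\section{Proof of Proposition \ref{pr:1}}\label{ap:1}

Put $p:=S_a^TM^TPe$, $q:=(V_a-JC_a)e$ and $s:=JT_\nu\nu_a$. Since $P+RC_a=PM$ and $Y=PN$,
\begin{equation}\label{eq:Delta}
e^TX_{11}e+\|X_{12}^Te\|^2=2e^TPNe+2\alpha\|p\|^2+\alpha\|q\|^2 .
\end{equation}
Also $H_{12}=P\,[\,KD_\nu\ \ {-ED_\nu}\,]$, and $\|\delta g_a\|\le\alpha(\|q\|+\|s\|)$ by \eqref{eq:dg} and Assumption~\ref{as:lip}. Inserting \eqref{eq:err} into $\dot W=2e^TP\dot e$, we obtain
\begin{align*}
\Phi(e,\omega_a,\nu_a)-\dot W&=\alpha\big(2\|p\|^2+\|q\|^2+\|s\|^2\big)-2p^T\delta g_a\\
&\ge\alpha(\|p\|-\|q\|)^2+\alpha(\|p\|-\|s\|)^2\ge0 .\tag*{$\square$}
\end{align*}

\section{Proof of Proposition \ref{pr:2}}\label{ap:2}

Put $\xi:=X_{12}^Te$ and $s:=JT_\nu v$. Since $\bar C\ne0$, \eqref{eq:L4} forces $\sigma>0$. We evaluate the quadratic form of each LMI at one vector:
\begin{align*}
&\text{\eqref{eq:L1} at }(e,\xi),\ e\ne0:&\Phi(e,0,0)&<0,\\
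&\text{\eqref{eq:L2} at }(e,w,\xi):&\Phi(e,w,0)+a\|\bar Ce\|^2-a\rho\|w\|^2&\le0,\\
&\text{\eqref{eq:L3} at }(e,v,s,\xi):&\Phi(e,0,v)+(1-\alpha)\|s\|^2-b^2\|v\|^2&\le0,\\
&\text{\eqref{eq:L4} at }(e,-\bar Ce/\sigma):&W(e)-\|\bar Ce\|^2/\sigma&\ge0 .
\end{align*}
The first line gives \eqref{eq:S1} with $\varepsilon:=-\max_{W(e)=1}\Phi(e,0,0)>0$. The second and fourth lines are \eqref{eq:S2} and \eqref{eq:S4}. At $e=0$ the third line reads $\|s\|^2\le b^2\|v\|^2$. For general $e$ it therefore gives $\Phi(e,0,v)\le b^2\|v\|^2+(\kappa-1)\|s\|^2\le\kappa b^2\|v\|^2$, which is \eqref{eq:S3}. \qed

\section{Proof of Proposition \ref{pr:3}}\label{ap:3}

\emph{Optimality.} We omit the zero blocks that belong to $u$, $\eta$ and $\omega$. The augmented matrices of \eqref{eq:bench} are then
\[
A_a=\begin{bmatrix}-k&0\\0&0\end{bmatrix},\quad C_a=\begin{bmatrix}-1&1\\0&0\end{bmatrix},\quad S_a=\begin{bmatrix}\sigma\tau\\0\end{bmatrix},\quad V_a^T=\begin{bmatrix}\tau\\0\end{bmatrix},\quad B_{\omega_a}=D_\nu=\bar C^T=\begin{bmatrix}0\\1\end{bmatrix}.
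\]
With \eqref{eq:point} we find $M=\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$, $N=-kI$, $MB_{\omega_a}=0$, $ED_\nu=0$, and
\[
PMS_a=\tau\bar C^T,\qquad V_a-JC_a=\tau\bar C,\qquad H_{12}=\begin{bmatrix}h\bar C^T&0\end{bmatrix},\qquad JT_\nu=\begin{bmatrix}j&0\end{bmatrix}.
\]
For $e=(e_x,e_f)$ we have $\sigma W(e)=(e_x-e_f)^2+e_f^2$. Hence $P\succ0$ and $\bar C^T\bar C\preceq\sigma P$. By \eqref{eq:Delta} and the choice of $k$,
\[
\Delta:=X_{11}+X_{12}X_{12}^T=-2kP+3\alpha\tau^2\bar C^T\bar C\preceq-a\sigma P\preceq-a\bar C^T\bar C .
\]
By Schur complements, these inequalities give \eqref{eq:L1}, \eqref{eq:L4}, and \eqref{eq:L2} with $\rho=0$. They also give \eqref{eq:L3}, because for $v=(v_1,v_2)$,
\[
e^T\Delta e+2he_fv_1+j^2v_1^2-b^2\|v\|^2\le-ae_f^2+2he_fv_1-\frac{h^2}{a}v_1^2\le0 .
\]
So the point is feasible, and it is optimal because $\rho=0$.

\emph{Lower bound.} Here $\delta g_a=\alpha(\tau e_f+j\nu)$, so the second row of \eqref{eq:err} is
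\begin{equation}\label{eq:scalar}
\dot e_f=-\lambda e_f+d\,\nu,\qquad d:=\sigma(\alpha\tau j+h).
\end{equation}
Take $f=0$ and $e(0)=0$. Let $\nu(t)=\exp(\lambda(t-T))$ for $0\le t\le T$ and $\nu(t)=\exp(T-t)$ for $t\ge T$. Then
\[
e_f(T)=\frac{d\,(1-\exp(-2\lambda T))}{2\lambda},\qquad\int_0^\infty(\nu^2+\dot\nu^2)\,dt\le\frac{1+\lambda^2}{2\lambda}+1=\frac{(1+\lambda)^2}{2\lambda}.
\]
Rounding the corner at $T$ makes $\nu$ of class $\mathcal C^1$ and changes $e_f(T)$ and the integral by arbitrarily small amounts. Letting $T\to\infty$ gives $J_2(\theta)^2\ge d^2/(2\lambda(1+\lambda)^2)$, which is \eqref{eq:lower}.

\emph{Limits.} If $\alpha\le1$, take $\tau=j=0$ and $h=b\sqrt a$, and let $a\to0$. If $\alpha>1$, take $h=0$, $j=b$ and $a=\tau^4$, and let $\tau\to0$. In both cases $\lambda\to0$. The right-hand side of \eqref{eq:lower} tends to $b^2\sigma$ in the first case and to $\alpha b^2\sigma$ in the second. Finally, $\kappa b^2\sigma>b\sigma$ when $b>1/\kappa$. \qed

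\begin{rem}[\textbf{Necessity of the Conventions}]\label{rem:forced}
The same family justifies Remark~\ref{rem:conv}. If $d\ne0$ and $\nu=1$, then \eqref{eq:scalar} gives $e_f\to d/\lambda\ne0$. So the quotient with interchanged norms in \cite[Eq.~(14)]{GMMW} has no bound independent of the horizon.

Next take $\tau>0$, $h=0$ and $j=b\ne0$, and change $V_a$ to $0$ and $J$ to $[\,0\ \ j\,]$. This only decreases $\Delta$, so the point remains an optimizer. Every function $g(\chi)=\ell\chi$ now satisfies the Lipschitz inequality on the range of $V_a$, and $\dot e_f=-ke_f+\sigma\tau\ell b\,\nu$. Thus $J_2(\theta)\to\infty$ as $\ell\to\infty$. No noise bound can therefore follow from a Lipschitz condition on that range alone.
\end{rem}

\end{document}
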